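\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{Least distinguishable Gaussian states with given symplectic spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the best upper bound, depending only on the symplectic spectra, for the error probability in discriminating two Gaussian states. For every number of modes and of copies, it is the error probability of two thermal states with equally ordered spectra, and it is given by a one-dimensional integral. In fact, any two Gaussian states can be converted exactly into this thermal pair by a Gaussian unitary, photon counting and the preparation of a random number state, all chosen for the given pair. The thermal pair therefore minimizes every divergence that obeys data processing. Already for two modes, the optimal bound can be arbitrarily close to $0$ while the Minkowski bound of Pirandola and Lloyd is arbitrarily close to $1/2$.
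\end{abstract}

\maketitle

\section{Introduction}

A basic task of quantum statistics is to decide which of two known states describes a system, given $N$ copies of it. Helstrom expressed the minimal error probability $P^{(N)}$ through a trace norm \cite{Helstrom}. This norm can rarely be evaluated, and one usually turns to the quantum Chernoff bound \cite{QCB}, which was computed for Gaussian states in Ref.~\cite{Calsamiglia}. Pirandola and Lloyd \cite{PL} observed that, by weakening the Chernoff bound, one can remove every parameter of the Gaussian states except their \emph{symplectic spectra}. They obtained in this way the Minkowski and Young bounds. Their work raises an extremal problem: how large can $P^{(N)}$ really be, once the two spectra are fixed?

Three lines of work come close to this problem. The first provides formulas for the fidelity \cite{Banchi} and the R\'{e}nyi divergences \cite{SLW} of Gaussian states, and estimates of their trace distance \cite{Bittel}. These results use the full correlation matrices, and do not give $P^{(N)}$ exactly. The second concerns inequalities for symplectic eigenvalues, namely Hiroshima's majorization \cite{Hiroshima} and the symplectic Lidskii and Wielandt theorems \cite{JM,Jain}. As we explain in Sec.~\ref{minkSEC}, Hiroshima's result is enough to maximize the Chernoff bound at fixed spectra, but this does not determine the maximum of $P^{(N)}$. The third minimizes distances and divergences over the \emph{full} unitary orbits of two states, where the optimum is reached by sorting the eigenvalues of the density operators \cite{Mirsky,Orbits,Nguyen}. For a single mode, Mirsky's inequality \cite{Mirsky} solves our problem, because the eigenvalues of $N$ copies of any thermal state are sorted by the total photon number. For two or more modes, the sorting unitary is generally not Gaussian. We will see that the full unitary orbits of two Gaussian states can almost touch while their Gaussian orbits are almost orthogonal.

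In this paper we solve the problem for every number of modes and of copies. The worst case is always the pair of thermal states whose symplectic eigenvalues are listed in the same order. We prove the stronger statement that every Gaussian pair can \emph{simulate} this thermal pair, starting from one Gaussian unitary followed by photon counting. The measurement depends on the two states, but not on $N$, on the prior probabilities, or on the figure of merit. We also show that the simulation cannot in general be done by a Gaussian channel, and that it fails for three states.

The proof adapts two ideas from matrix analysis. One is to choose test vectors by intersecting two chains of eigenspaces, as in the principles of Wielandt and of Hersch and Zwahlen \cite{Wielandt} (see Ref.~\cite{Jain} for a symplectic version). The other is the monotonicity of the Toda and double-bracket flows \cite{Brockett}. The new step is to combine them on the finite-dimensional space of ladder operators, where the natural inner product is indefinite, so as to control the whole distribution of a weighted photon count. Blackwell's theorem \cite{Blackwell} then gives the simulation.

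We proceed as follows. Sec.~\ref{gaussSEC} fixes the notation and proves two lemmas on photon counting. Sec.~\ref{minkSEC} recalls the Minkowski bound and evaluates the error probability for thermal states. The main theorems are in Sec.~\ref{optSEC}, together with a two-mode example and two counterexamples. We conclude in Sec.~\ref{concSEC}.

\section{Gaussian states and photon counting in brief\label{gaussSEC}}

Consider $n$ bosonic modes, with quadratures normalized so that the vacuum has correlation matrix (CM) equal to the identity. Let $\mathcal{L}$ be the complex vector space spanned by the $2n$ quadratures and the identity operator. Commutators of its elements are scalars, and
\begin{equation}
h(y,y'):=[y,y'^{\dagger}]
\end{equation}
is an indefinite Hermitian form on $\mathcal{L}$, which ignores additive constants.

We call \emph{frame} a list $d=(d_1,\ldots,d_n)$ in $\mathcal{L}$ with $[d_j,d_k]=0$ and $h(d_j,d_k)=\delta_{jk}$. The frames are the images of the standard annihilation operators under Gaussian unitaries, displacements included. Each frame has number states $|m;d\rangle$, with $m\in\mathbb{N}_0^n$. A measurement in this basis consists of a Gaussian unitary followed by photon counting.

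We use the following standard facts \cite{Folland}. The Schwartz space $\mathcal{S}$, made of the vectors with rapidly decreasing coefficients in a number basis, is the same for every frame. It is preserved by polynomials in the quadratures and by bounded functions of the number operators of any frame. With a suitable local choice of phase, the Gaussian unitary $U$ of a frame depends on the frame in a strongly continuous way. Along a smooth curve of frames, one has on $\mathcal{S}$
\begin{equation}
\dot{U}=KU~,\quad \dot{U}^{\dagger}=-U^{\dagger}K~,\quad \dot{d}_k=[K,d_k]~,\label{generator}
\end{equation}
where $K(t)$ is an anti-Hermitian polynomial of degree at most two in the quadratures.

By Williamson's theorem, every Gaussian state has a frame $a$ of \emph{normal modes} in which
\begin{gather}
\rho=\sum_m p_\nu(m)\,|m;a\rangle\langle m;a|~,\\
p_\nu(m):=\prod_{k=1}^n\frac{2}{\nu_k+1}\left(\frac{\nu_k-1}{\nu_k+1}\right)^{m_k}.
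\end{gather}
Here $\nu$ is the symplectic spectrum, which we always arrange as
\begin{equation}
1\leq\nu_1\leq\cdots\leq\nu_n~.
\end{equation}
We denote by $\tau_\nu$ the thermal state obtained when $a$ is the standard frame. The state $\rho$ is \emph{faithful} if $\nu_1>1$. In that case $\rho\propto e^{-H}$, with
\begin{equation}
H=\sum_{k=1}^n\varepsilon(\nu_k)\,a_k^\dagger a_k~,\quad\varepsilon(x):=\log\frac{x+1}{x-1}~.
\end{equation}
A faithful state defines a linear flow $\Phi_t$ on $\mathcal{L}$, which fixes the constants and acts as
\begin{equation}
\Phi_ta_k=e^{t\varepsilon(\nu_k)}a_k~,\quad\Phi_ta_k^\dagger=e^{-t\varepsilon(\nu_k)}a_k^\dagger~.
\end{equation}
This flow preserves commutators and satisfies
\begin{equation}
\frac{d}{dt}\Phi_ty=-[H,\Phi_ty]~.\label{flow}
\end{equation}
It does not preserve $h$. For $y=\sum_k(z_ka_k+z_k'a_k^\dagger)+\mathrm{const}$, we have
\begin{equation}
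h(\Phi_ty,\Phi_ty)=\sum_k\left[e^{2t\varepsilon(\nu_k)}|z_k|^2-e^{-2t\varepsilon(\nu_k)}|z_k'|^2\right],\label{hmono}
\end{equation}
which is nondecreasing in $t$.

\subsection{Orthogonalization of ladder operators and its application to threshold tests}

A \emph{pattern} consists of signs $\kappa_1,\ldots,\kappa_n\in\{\pm1\}$ and a total order $\prec$ on the labels $1,\ldots,n$. We say that $\xi\in\mathbb{R}^n$ is \emph{compatible} with the pattern if
\begin{equation}
\xi_k=-\kappa_k|\xi_k|~,\qquad|\xi_j|\geq|\xi_k|~\text{ for }j\prec k~.\label{compatible}
\end{equation}
There are finitely many patterns, and every $\xi$ is compatible with at least one. A \emph{threshold set} of the pattern is a set
\begin{equation}
\Delta=\{m\in\mathbb{N}_0^n:\xi\cdot m\geq r\}~,\label{threshold}
\end{equation}
with $\xi$ compatible and $r$ real.

Fix a pattern. We call a list $w=(w_1,\ldots,w_n)$ in $\mathcal{L}$ \emph{admissible} if its members commute, and if the Gram matrix $[h(w_j,w_k)]$ has a positive definite block on the labels with $\kappa_k=+1$ and a negative definite block on the labels with $\kappa_k=-1$. Nothing is required of the off-diagonal block. Such matrices are known as quasidefinite, and they can be factorized in any order \cite{Vanderbei}. In our setting this property reads as follows.

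\begin{lemma}
\label{GSlemma}For every admissible $w$ there is a unique list $c$ such that $h(c_j,c_k)=\kappa_k\delta_{jk}$ and $c_k\in\mathrm{span}\{w_j:j\preceq k\}$, with a positive coefficient of $w_k$. The operators
\begin{equation}
d_k:=\begin{cases}c_k&\text{if }\kappa_k=+1~,\\c_k^\dagger&\text{if }\kappa_k=-1~,\end{cases}\label{dframe}
\end{equation}
form a frame $d(w)$, which depends smoothly on $w$. Two admissible lists with the same spaces $\mathrm{span}\{w_j:j\preceq k\}$ give the same frame up to phases.
\end{lemma}

\noindent\textbf{Proof.}~Take an initial segment of the order $\prec$, with $n_+$ positive and $n_-$ negative signs. Its Gram matrix is positive definite on a subspace of dimension $n_+$ and negative definite on one of dimension $n_-$. Hence it is nonsingular, and its determinant has sign $(-1)^{n_-}$. Now run the Gram--Schmidt procedure for $h$ in the order $\prec$. The pivot at label $k$ is a ratio of two consecutive determinants, so it is nonzero and has sign $\kappa_k$. This gives the existence, uniqueness and smoothness of $c$, and shows that the chain of spans fixes each $c_k$ up to a phase. The $c_k$ commute because the $w_k$ do. Together with $[c_j,c_k^\dagger]=\kappa_k\delta_{jk}$, this shows that $d$ is a frame.~$\blacksquare$

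For a threshold set $\Delta$, we can then define the projector
\begin{equation}
\Pi_\Delta[w]:=\sum_{m\in\Delta}|m;d(w)\rangle\langle m;d(w)|~.
\end{equation}
It is strongly continuous in $w$ and depends only on the chain of spans. Its key property is the following monotonicity.

\begin{lemma}
\label{MONOlemma}Let $\rho$ be a faithful Gaussian state with flow $\Phi_t$, and let $\Delta$ be a threshold set of the pattern. If $\Phi_tw$ is admissible for all $t$ in an interval, then $\Tr(\rho\,\Pi_\Delta[\Phi_tw])$ is nondecreasing on that interval.
\end{lemma}

\noindent\textbf{Proof.}~Let $c(t)$ and $d(t)$ be obtained from $\Phi_tw$ by Lemma~\ref{GSlemma}, and set $\Pi:=\Pi_\Delta[\Phi_tw]$. Each $c_k$ is a combination, with smooth coefficients, of the $\Phi_tw_j$ with $j\preceq k$. By Eq.~(\ref{flow}), the operator $\dot{c}_k+[H,c_k]$ therefore lies in the span of the $c_j$ with $j\preceq k$. On the other hand, Eq.~(\ref{generator}) gives $\dot{c}_k=[K,c_k]$. Thus $Z:=K+H$ satisfies
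\begin{equation}
[Z,c_k]\in\mathrm{span}\{c_j:j\preceq k\}~.\label{triangular}
\end{equation}
Let us expand
\begin{align}
Z={}&z_0+\sum_j\left(z_jc_j+z_j'c_j^\dagger\right)\notag\\
&+\sum_{j,k}\left(A_{jk}c_jc_k+B_{jk}c_jc_k^\dagger+A_{jk}'c_j^\dagger c_k^\dagger\right),
\end{align}
with $A'$ symmetric. Then
\begin{equation}
[c_k,Z]=\kappa_k\Big(z_k'+\sum_jB_{jk}c_j+2\sum_jA_{jk}'c_j^\dagger\Big)~.
\end{equation}
By Eq.~(\ref{triangular}), we must have $z'=0$, $A'=0$, and $B_{jk}=0$ unless $j\preceq k$.

According to Eqs.~(\ref{compatible}) and~(\ref{dframe}), the operator $c_j$ raises the value $\xi\cdot m$ of a number state by $|\xi_j|$, while $c_k^\dagger$ lowers it by $|\xi_k|$. Since $|\xi_j|\geq|\xi_k|$ for $j\preceq k$, none of the surviving terms of $Z$ lowers this value. Consequently,
\begin{equation}
(I-\Pi)K\Pi=-(I-\Pi)H\Pi\quad\text{on }\mathcal{S}~.
\end{equation}
For $\psi\in\mathcal{S}$, we use Eq.~(\ref{generator}) and $\mathrm{Re}\langle\Pi\psi|K\Pi\psi\rangle=0$ to get
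\begin{align}
\frac{d}{dt}\langle\psi|\Pi|\psi\rangle&=2\,\mathrm{Re}\langle\psi|K\Pi|\psi\rangle\notag\\
&=2\,\mathrm{Re}\langle\psi|(I-\Pi)K\Pi|\psi\rangle\notag\\
&=-2\,\mathrm{Re}\langle\psi|(I-\Pi)H\Pi|\psi\rangle~.\label{dPi}
\end{align}

Now take matrix elements in the number basis of the normal modes of $\rho$. Let $E_m$ and $p_m\propto e^{-E_m}$ be the eigenvalues of $H$ and $\rho$. Since $\Pi_{mm}=\sum_l|\Pi_{lm}|^2$, Eq.~(\ref{dPi}) gives
\begin{equation}
\dot{\Pi}_{mm}=2\sum_l(E_l-E_m)|\Pi_{lm}|^2~.\label{dPimm}
\end{equation}
To sum this identity over $m$, we need an estimate. Let $\hat{n}:=\sum_kd_k^\dagger d_k$. The ladder operators of each of the two frames are affine combinations of those of the other. Hence, on a compact interval of $t$, there is a constant $C$ with $I+H\leq C(I+\hat{n})$ and $I+\hat{n}\leq C(I+H)$ as quadratic forms on $\mathcal{S}$. As $\Pi$ commutes with $\hat{n}$, we obtain
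\begin{align}
\sum_l(1+E_l)|\Pi_{lm}|^2&\leq C\,[\Pi(I+\hat{n})\Pi]_{mm}\notag\\
&\leq C\,[I+\hat{n}]_{mm}\leq C^2(1+E_m)~.
\end{align}
The last quantity is summable against $p_m$. We may therefore differentiate $\sum_mp_m\Pi_{mm}$ term by term, and the resulting double series converges absolutely. By symmetrizing it, we find
\begin{equation}
\frac{d}{dt}\Tr(\rho\Pi)=\sum_{l,m}(p_m-p_l)(E_l-E_m)|\Pi_{lm}|^2~.
\end{equation}
Every term is nonnegative.~$\blacksquare$

\section{Minkowski bound\label{minkSEC}}

From now on, $\rho_A$ and $\rho_B$ are $n$-mode Gaussian states with symplectic spectra $\alpha$ and $\beta$, and with normal modes $a$ and $b$. If they are equiprobable, the minimal error probability with $N$ copies is \cite{Helstrom}
\begin{equation}
P^{(N)}=\tfrac12-\tfrac14\left\Vert\rho_A^{\otimes N}-\rho_B^{\otimes N}\right\Vert_1~.
\end{equation}
The quantum Chernoff bound \cite{QCB} states that $P^{(N)}\leq\frac12Q_s^N$ for $0<s<1$, where $Q_s:=\Tr(\rho_A^s\rho_B^{1-s})$. In terms of $\varepsilon=\varepsilon(x)$, the two functions used in Ref.~\cite{PL} are
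\begin{equation}
G_s(x)=\frac{[2\sinh(\varepsilon/2)]^s}{2\sinh(s\varepsilon/2)}~,\quad\Lambda_s(x)=\coth\frac{s\varepsilon}{2}~,\label{GLambda}
\end{equation}
with $G_s(1)=\Lambda_s(1)=1$. It is shown there that
\begin{equation}
Q_s\leq\frac{2^n\prod_kG_s(\alpha_k)G_{1-s}(\beta_k)}{\sqrt{\det[\mathbf{V}_A(s)+\mathbf{V}_B(1-s)]}}~,\label{Qs}
\end{equation}
where $\mathbf{V}_A(s)$ and $\mathbf{V}_B(1-s)$ are CM's with symplectic eigenvalues $\Lambda_s(\alpha_k)$ and $\Lambda_{1-s}(\beta_k)$. Minkowski's determinant inequality then gives $Q_s\leq M_s$, with
\begin{equation}
M_s:=\frac{2^n\prod_kG_s(\alpha_k)G_{1-s}(\beta_k)}{\left[\prod_k\Lambda_s(\alpha_k)^{1/n}+\prod_k\Lambda_{1-s}(\beta_k)^{1/n}\right]^n}~.\label{Ms}
\end{equation}
The Minkowski bound is $M^{(N)}:=\frac12(\inf_sM_s)^N$. The Young bound $Y^{(N)}$ is a further relaxation, so that $P^{(N)}\leq M^{(N)}\leq Y^{(N)}$.

\subsection{Formula for thermal states}

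Any bound that depends only on $\alpha$ and $\beta$ must hold for the pair $(\tau_\alpha,\tau_\beta)$. It is therefore at least as large as the error probability of this pair, which we denote by $T^{(N)}$. For $0<\mathrm{Re}\,z<1$, and with $0^z:=0$, let us define
\begin{equation}
R_z:=\prod_{k=1}^n\frac{2}{(\alpha_k+1)^z(\beta_k+1)^{1-z}-(\alpha_k-1)^z(\beta_k-1)^{1-z}}~.
\end{equation}

\begin{lemma}
\label{Tlemma}For every $0<s<1$ we have
\begin{equation}
T^{(N)}=\frac{1}{4\pi}\int_{-\infty}^{\infty}\frac{(R_{s+iu})^N\,du}{(s+iu)(1-s-iu)}\leq\frac12R_s^N~.\label{Tformula}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}~The two states commute, so that $T^{(N)}=\frac12\sum\min\{p_\alpha^{\otimes N},p_\beta^{\otimes N}\}$. For $p,q\geq0$, the residue theorem gives
\begin{equation}
\min\{p,q\}=\frac{1}{2\pi i}\int_{s-i\infty}^{s+i\infty}\frac{p^zq^{1-z}}{z(1-z)}\,dz~.
\end{equation}
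Summing $n$ geometric series, we also have $\sum_mp_\alpha(m)^zp_\beta(m)^{1-z}=R_z$. The sum and the integral can be exchanged by absolute convergence, which proves the equality. The inequality follows from $\min\{p,q\}\leq p^sq^{1-s}$.~$\blacksquare$

Let us indicate what can be deduced from earlier results. Hiroshima proved that the sum of the $k$ smallest symplectic eigenvalues is superadditive on positive definite matrices \cite{Hiroshima}. Since the logarithm is increasing and concave, the denominator in Eq.~(\ref{Qs}) is then at least $\prod_k[\Lambda_s(\alpha_k)+\Lambda_{1-s}(\beta_k)]$. This is its value for the thermal pair, so $Q_s\leq R_s\leq M_s$ and
\begin{equation}
P^{(N)}\leq\tfrac12\big(\inf_sR_s\big)^N~.\label{HiroshimaBound}
\end{equation}
No argument that passes through the Chernoff bound can do better, because $Q_s=R_s$ for the thermal pair.

Still, Eq.~(\ref{HiroshimaBound}) exceeds $T^{(N)}$ by an unbounded factor whenever the states are faithful and $\alpha\neq\beta$. In that case the infimum is attained at an interior point $s$, and $|R_{s+iu}|<R_s$ for almost every $u$. Dominated convergence in Eq.~(\ref{Tformula}) then gives $T^{(N)}/R_s^N\to0$.

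\section{Optimal bound for discriminating Gaussian states\label{optSEC}}

We now show that $T^{(N)}$ is itself an upper bound. The main step is to find a frame in which all the threshold tests of a pattern perform at least as well as they do on the thermal pair, under both hypotheses at once.

\begin{theorem}
\label{THRtheorem}Let $\rho_A$ and $\rho_B$ be arbitrary $n$-mode Gaussian states, with symplectic spectra $\alpha$ and $\beta$. For every pattern there is a frame $d$ whose counting distributions $q_{A,B}(m):=\langle m;d|\rho_{A,B}|m;d\rangle$ satisfy
\begin{equation}
q_A(\Delta)\geq p_\alpha(\Delta)~,\qquad q_B(\Delta)\leq p_\beta(\Delta)~,\label{twosided}
\end{equation}
for all the threshold sets $\Delta$ of the pattern.
\end{theorem}

\noindent\textbf{Proof.}~Let us arrange the ladder operators of the two states as
\begin{align}
(f_1,\ldots,f_{2n})&:=(a_1,\ldots,a_n,a_n^\dagger,\ldots,a_1^\dagger)~,\\
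(g_1,\ldots,g_{2n})&:=(b_1,\ldots,b_n,b_n^\dagger,\ldots,b_1^\dagger)~.
\end{align}
Then $[f_i,f_j]=[g_i,g_j]=0$ unless $i+j=2n+1$. Moreover, $f=\mathbf{C}g+\mathrm{const}$ for an invertible matrix $\mathbf{C}$. We first consider a \emph{generic} pair, meaning that both states are faithful, neither spectrum has repeated values, and all the leading principal minors of $\mathbf{C}$ are nonzero.

\emph{Construction of the frame.} Gaussian elimination gives $\mathbf{LC}=\mathbf{J}$, where $\mathbf{L}$ is lower triangular with unit diagonal, and $\mathbf{J}$ is upper triangular and invertible. The operators
\begin{equation}
u_i:=f_i+\sum_{j<i}L_{ij}f_j~,\qquad v_i:=\sum_{j\geq i}J_{ij}g_j\label{uv}
\end{equation}
differ by a constant, so that $[u_i,u_j]=[v_i,v_j]$. The left side vanishes for $i+j\leq2n$, and the right side vanishes for $i+j\geq2n+2$. We define
\begin{equation}
\begin{array}{lll}
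i(k):=k~,&w_k:=u_{i(k)}&\text{if }\kappa_k=+1~,\\
i(k):=2n+1-k~,&w_k:=v_{i(k)}&\text{if }\kappa_k=-1~.
\end{array}
\end{equation}
No two of the indices $i(k)$ add up to $2n+1$, so the $w_k$ commute. By Eq.~(\ref{uv}),
\begin{equation}
w_k\in\begin{cases}\mathrm{span}\{a_1,\ldots,a_n\}&\text{if }\kappa_k=+1~,\\
\mathrm{span}\{b_1^\dagger,\ldots,b_n^\dagger\}&\text{if }\kappa_k=-1~,\end{cases}\label{spaces}
\end{equation}
and the members of each group are linearly independent. The form $h$ is positive definite on the first space and negative definite on the second. Hence $w$ is admissible, and we choose $d:=d(w)$.

\emph{Hypothesis A.} Let $\Phi_t^A$ be the flow of $\rho_A$. We claim that $\Phi_t^Aw$ is admissible for all $t\leq0$. Its members commute, because the flow preserves commutators. The members with positive sign remain independent and stay in the span of $a_1,\ldots,a_n$, so their block remains positive definite. The other block remains negative definite by Eq.~(\ref{hmono}).

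Next, we have $\Phi_t^Af_i=e^{t\lambda_i}f_i$ with
\begin{equation}
\lambda_1>\cdots>\lambda_n>0>\lambda_{n+1}>\cdots>\lambda_{2n}~,\label{ordering}
\end{equation}
because $\varepsilon$ is positive and strictly decreasing. The expression of $u_i$ in Eq.~(\ref{uv}) then gives
\begin{equation}
\lim_{t\to-\infty}e^{-t\lambda_{i(k)}}\Phi_t^Aw_k=f_{i(k)}~.
\end{equation}
Here the constant $w_k-u_{i(k)}$ disappears as well, since it can be nonzero only when $\lambda_{i(k)}<0$. The limiting list is admissible, and its frame is $a$. Rescaling the members of a list does not change $\Pi_\Delta$. Therefore, Lemma~\ref{MONOlemma} and strong continuity give
\begin{equation}
q_A(\Delta)\geq\lim_{t\to-\infty}\Tr\left(\rho_A\Pi_\Delta[\Phi_t^Aw]\right)=p_\alpha(\Delta)~.
\end{equation}

\emph{Hypothesis B.} We now run the flow $\Phi_t^B$ of $\rho_B$ for $t\geq0$. The members with negative sign stay in the span of $b_1^\dagger,\ldots,b_n^\dagger$, while the positive block remains positive definite by Eq.~(\ref{hmono}). So $\Phi_t^Bw$ is admissible. We have $\Phi_t^Bg_i=e^{t\mu_i}g_i$, with the $\mu_i$ ordered as in Eq.~(\ref{ordering}). The expression of $v_i$ gives
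\begin{equation}
\lim_{t\to+\infty}e^{-t\mu_{i(k)}}\Phi_t^Bw_k=J_{i(k)i(k)}\,g_{i(k)}~,
\end{equation}
since the constant $w_k-v_{i(k)}$ can be nonzero only when $\mu_{i(k)}>0$. The limiting frame is $b$, up to phases. By Lemma~\ref{MONOlemma},
\begin{equation}
q_B(\Delta)\leq\lim_{t\to+\infty}\Tr\left(\rho_B\Pi_\Delta[\Phi_t^Bw]\right)=p_\beta(\Delta)~.
\end{equation}

\emph{Arbitrary pairs.} The leading principal minors of $\mathbf{C}$ are analytic functions of the symplectic matrix that relates $a$ to $b$, and they equal $1$ at the identity. Since the real symplectic group is connected, they are all nonzero on a dense set. Thus any pair is a limit of generic pairs, with converging spectra and normal modes. The states then converge in trace norm.

For each approximating pair, take the list $w$ constructed above. Orthonormalize its positive members among themselves with respect to $h$, and its negative members among themselves with respect to $-h$, in both cases in the order $\prec$. This preserves the chain of spans, and hence all the projectors $\Pi_\Delta$. It also preserves Eq.~(\ref{spaces}). Each $w_k$ now has a coefficient vector of unit length in the basis $\{a_j\}$ or $\{b_j^\dagger\}$, so a subsequence of the lists converges in $\mathcal{L}^n$.

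The members of the limiting list commute, and the two diagonal blocks of its Gram matrix are $\mathbf{I}$ and $-\mathbf{I}$. This list is therefore admissible. By strong continuity of $\Pi_\Delta$, its frame satisfies Eq.~(\ref{twosided}) for every $\Delta$.~$\blacksquare$

Notice that, for a generic pair, the frame is computed from the normal modes by one Gaussian elimination and one Gram--Schmidt procedure.

Notice also that the symplectic Lidskii theorem of Jain and Mishra \cite{JM} follows from Theorem~\ref{THRtheorem} by keeping only mean values. Take two centered states whose CM's satisfy $\mathbf{V}_A=\mathbf{V}_B+\mathbf{W}$ with $\mathbf{W}>0$. Let $\xi_k=-1$ on a set $\mathcal{I}$ of labels, and $\xi_k=0$ elsewhere. Summing Eq.~(\ref{twosided}) over the thresholds, we get
\begin{equation}
\sum_{k\in\mathcal{I}}(\alpha_k-\beta_k)\geq2\sum_{k\in\mathcal{I}}\Tr\big[(\rho_A-\rho_B)d_k^\dagger d_k\big]~.
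\end{equation}
The right side is half the trace of $\mathbf{W}$ on $|\mathcal{I}|$ canonical pairs. By the symplectic Ky Fan principle \cite{Hiroshima}, it is at least the sum of the $|\mathcal{I}|$ smallest symplectic eigenvalues of $\mathbf{W}$.

To pass from tests to a simulation, we use Blackwell's theorem on the comparison of dichotomies \cite{Blackwell}, in the following form.

\begin{lemma}[Blackwell]
\label{BLlemma}Let $(q,q')$ and $(p,p')$ be two pairs of probability distributions on a countable set. Suppose that
\begin{equation}
\sum_m[q(m)-\gamma q'(m)]_+\geq\sum_m[p(m)-\gamma p'(m)]_+
\end{equation}
for every $\gamma>0$, where $[x]_+:=\max\{x,0\}$. Then there is a stochastic matrix $\Gamma$ with $\Gamma q=p$ and $\Gamma q'=p'$.
\end{lemma}

\noindent We can now prove the central result.

\begin{theorem}
\label{SIMtheorem}Let $\rho_A$ and $\rho_B$ be arbitrary $n$-mode Gaussian states, with symplectic spectra $\alpha$ and $\beta$. There are a frame $d$ and a stochastic matrix $\Gamma$, depending on the pair, such that the channel
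\begin{equation}
\mathcal{E}(\rho):=\sum_{m,m'}\Gamma(m'|m)\,\langle m;d|\rho|m;d\rangle\,|m'\rangle\langle m'|
\end{equation}
satisfies
\begin{equation}
\mathcal{E}(\rho_A)=\tau_\alpha~,\qquad\mathcal{E}(\rho_B)=\tau_\beta~.
\end{equation}
Here $|m'\rangle$ are the standard number states.
\end{theorem}

\noindent\textbf{Proof.}~Suppose first that both states are faithful. Then
\begin{equation}
\log\frac{p_\alpha(m)}{p_\beta(m)}=\xi\cdot m+\mathrm{const}~,\quad\xi_k:=\varepsilon(\beta_k)-\varepsilon(\alpha_k)~.\label{weights}
\end{equation}
Choose a pattern with which $\xi$ is compatible, and take the frame of Theorem~\ref{THRtheorem}. For every $\gamma>0$, the set $\Delta:=\{p_\alpha\geq\gamma p_\beta\}$ is a threshold set of this pattern. Hence
\begin{align}
\sum_m[q_A-\gamma q_B]_+&\geq q_A(\Delta)-\gamma q_B(\Delta)\notag\\
&\geq p_\alpha(\Delta)-\gamma p_\beta(\Delta)~.\label{chain}
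\end{align}
The last expression equals $\sum_m[p_\alpha-\gamma p_\beta]_+$, and Lemma~\ref{BLlemma} provides $\Gamma$.

In general, choose faithful spectra $\alpha^{(l)}\to\alpha$ and $\beta^{(l)}\to\beta$. After passing to a subsequence, their weights $\xi^{(l)}$ are all compatible with one pattern. Apply Theorem~\ref{THRtheorem} to this pattern and to the original states. Then Eq.~(\ref{chain}) holds for each of the sets $\Delta_l:=\{p_{\alpha^{(l)}}\geq\gamma p_{\beta^{(l)}}\}$. Since $p_{\alpha^{(l)}}\to p_\alpha$ and $p_{\beta^{(l)}}\to p_\beta$ in $\ell^1$, its right side tends to $\sum_m[p_\alpha-\gamma p_\beta]_+$. We conclude again by Lemma~\ref{BLlemma}.~$\blacksquare$

\begin{corollary}
\label{OPTcorollary}For all $n$ and $N$, the maximum of $P^{(N)}$ over the Gaussian pairs with symplectic spectra $\alpha$ and $\beta$ is the ``thermal bound''
\begin{equation}
T^{(N)}=\frac{1}{4\pi}\int_{-\infty}^{\infty}\frac{(R_{1/2+iu})^N}{u^2+1/4}\,du~.\label{thermalbound}
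\end{equation}
More generally, let $\mathbb{D}$ be any function of two states that does not increase when the same channel is applied to both. Then, over the same pairs,
\begin{equation}
\min\mathbb{D}\left(\rho_A^{\otimes N},\rho_B^{\otimes N}\right)=\mathbb{D}\left(\tau_\alpha^{\otimes N},\tau_\beta^{\otimes N}\right).\label{alldiv}
\end{equation}
\end{corollary}

\noindent\textbf{Proof.}~By applying $\mathcal{E}^{\otimes N}$, we see that the right side of Eq.~(\ref{alldiv}) is a lower bound. It is attained because $\tau_\alpha$ and $\tau_\beta$ are Gaussian states with the prescribed spectra. Taking for $\mathbb{D}$ the trace distance, and using Lemma~\ref{Tlemma} with $s=1/2$, we get Eq.~(\ref{thermalbound}).~$\blacksquare$

The bounds thus form the chain
\begin{equation}
P^{(N)}\leq T^{(N)}\leq\tfrac12\big(\inf_sR_s\big)^N\leq M^{(N)}\leq Y^{(N)}~,
\end{equation}
where $T^{(N)}$ cannot be lowered for any value of $\alpha$, $\beta$ and $N$. Eq.~(\ref{alldiv}) also settles the cases of unequal priors, asymmetric testing, fidelity and relative entropy.

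For faithful states, an error probability of at most $T^{(N)}$ can be reached without computing $\Gamma$. One counts the photons of each copy in the frame $d$, adds up the $N$ values of $\xi\cdot m$ with the weights of Eq.~(\ref{weights}), and applies the threshold that would be optimal for the thermal pair. Indeed, Eq.~(\ref{twosided}) says that $\xi\cdot m$ is stochastically larger under $q_A$ than under $p_\alpha$, and stochastically smaller under $q_B$ than under $p_\beta$. Both relations are preserved by sums of independent variables.

\subsection{Discrimination of two-mode Gaussian states: an example}

Let us show how large the improvement can be. For $0<\delta\leq1$, consider the two-mode spectra defined by
\begin{equation}
\varepsilon(\alpha_1)=\delta~,\quad\varepsilon(\alpha_2)=\delta^3~,\quad\varepsilon(\beta_1)=\varepsilon(\beta_2)=\delta^2~.
\end{equation}
For both states, the product of the two energies is $\delta^4$. By Eq.~(\ref{appGL}) of Appendix~\ref{APP}, the numerator of Eq.~(\ref{Ms}) is at least $4\delta^{-4}[s(1-s)]^{-2}$. The denominator is at most $(1+\delta^2/12)^2$ times the same quantity. Thus $M_s\geq e^{-\delta^2/6}$ for every $s$. On the other hand, Eq.~(\ref{appR}) gives $R_{1/2}\leq5\delta$. For every $N$, we then have
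\begin{equation}
T^{(N)}\leq\tfrac12(5\delta)^N~,\qquad M^{(N)}\geq\tfrac12e^{-N\delta^2/6}~.
\end{equation}
As $\delta\to0$, every Gaussian pair with these spectra can be discriminated almost perfectly from a single copy. The Minkowski and Young bounds need at least of order $\delta^{-2}$ copies to certify an error probability of $1/4$.

The same example shows that the optimization over full unitary orbits misses this effect. For either state, let $\mathcal{N}(E)$ be the number of levels of $H$ not exceeding $E\geq0$, counted with multiplicity. Comparing lattice points with the areas of two triangles, we get
\begin{equation}
\frac{E^2}{2\delta^4}\leq\mathcal{N}(E)\leq\frac{(E+2\delta)^2}{2\delta^4}~.
\end{equation}
The $j$th level of both Hamiltonians therefore lies between $\delta^2\sqrt{2j}-2\delta$ and $\delta^2\sqrt{2j}$. It follows that the two partition functions agree within a factor $e^{2\delta}$, and the $j$th eigenvalues of $\tau_\alpha$ and $\tau_\beta$ agree within a factor $e^{4\delta}$. Let $W$ be the permutation of the number states that matches these eigenvalues. For the pair $(\tau_\alpha,W\tau_\beta W^\dagger)$ we obtain
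\begin{equation}
P^{(N)}\geq\tfrac12e^{-4N\delta}~.
\end{equation}
So, for small $\delta$, a non-Gaussian unitary makes the two states almost identical, while every Gaussian unitary leaves them almost orthogonal.

\subsection{Limits of the simulation: two counterexamples}

Both the inputs and the outputs in Theorem~\ref{SIMtheorem} are Gaussian, but the channel cannot always be chosen Gaussian. For one mode, let $\rho_B=\tau_\beta$, and let $\rho_A$ be the squeezed vacuum with CM $\mathrm{diag}(\zeta,1/\zeta)$, where $\zeta>\beta>1$. A Gaussian channel acts on CM's as $\mathbf{V}\to\mathbf{XVX}^T+\mathbf{Y}$. To produce the pair $(\tau_1,\tau_\beta)$, it would have to satisfy
\begin{equation}
\mathbf{X}\,\mathrm{diag}(\beta-\zeta,\beta-1/\zeta)\,\mathbf{X}^T=(\beta-1)\mathbf{I}~.
\end{equation}
This is impossible, since the determinant is nonpositive on the left and positive on the right.

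For three states the simulation can fail even with arbitrary channels. Consider the vacuum $|0\rangle$, a coherent state $|\phi\rangle$ of nonzero amplitude, and a one-mode thermal state $\tau_\beta$ with $\beta>1$. Suppose that a channel $\mathcal{E}$ maps each of them to the thermal state with the same spectrum, and let $F:=\mathcal{E}^\dagger(|0\rangle\langle0|)$. Then $0\leq F\leq I$, and $F$ has expectation $1$ on both $|0\rangle$ and $|\phi\rangle$. Hence $F$ dominates the projector onto their two-dimensional span. Since $\tau_\beta$ is faithful, we get
\begin{equation}
\langle0|\mathcal{E}(\tau_\beta)|0\rangle=\Tr(F\tau_\beta)>\langle0|\tau_\beta|0\rangle~,
\end{equation}
which contradicts $\mathcal{E}(\tau_\beta)=\tau_\beta$.

\section{Conclusion\label{concSEC}}

We have determined how far the bounds of Ref.~\cite{PL} can be improved without using more than the symplectic spectra. For every number of modes and of copies, the answer is the error probability of the equally ordered thermal pair. Once the spectra are known, it is evaluated by a single integral, and it can be near $0$ when the Minkowski bound is near $1/2$. The underlying fact is that a Gaussian unitary and photon counting extract from any Gaussian pair all the statistics of the thermal pair, so the same worst case holds for every figure of merit that obeys data processing. For three or more hypotheses this simulation is not available in general. We leave open whether equally ordered thermal states still maximize the minimal error probability in that setting.

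\appendix

\section{Elementary hyperbolic inequalities\label{APP}}

Here we prove the estimates used in the two-mode example.

\begin{lemma}
For $x>1$, $\varepsilon=\varepsilon(x)$ and $0<s<1$, we have
\begin{equation}
G_s(x)\geq\frac{\varepsilon^{s-1}}{s}~,\qquad\Lambda_s(x)\leq\frac{2}{s\varepsilon}\left(1+\frac{\varepsilon^2}{12}\right).\label{appGL}
\end{equation}
Moreover, if $\varepsilon_k:=\varepsilon(\alpha_k)$ and $\varepsilon_k':=\varepsilon(\beta_k)$ are all at most $1$, then
\begin{equation}
R_{1/2}\leq\prod_{k=1}^n\frac{\sqrt{5\,\varepsilon_k\varepsilon_k'}}{\varepsilon_k+\varepsilon_k'}~.\label{appR}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}~Let $\chi(u):=(\sinh u)/u$, with $\chi(0)=1$. Since $(\log\chi)''=u^{-2}-(\sinh u)^{-2}>0$, we have $\chi(su)\leq\chi(u)^s$. By Eq.~(\ref{GLambda}),
\begin{equation}
G_s(x)=\frac{\varepsilon^{s-1}}{s}\,\frac{\chi(\varepsilon/2)^s}{\chi(s\varepsilon/2)}\geq\frac{\varepsilon^{s-1}}{s}~.
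\end{equation}
The bound on $\Lambda_s$ follows from $\coth u\leq1/u+u/3$. Finally, the $k$th factor of $R_{1/2}$ is
\begin{equation}
\frac{\sqrt{\sinh(\varepsilon_k/2)\sinh(\varepsilon_k'/2)}}{\sinh[(\varepsilon_k+\varepsilon_k')/4]}\leq2\chi(1/2)\,\frac{\sqrt{\varepsilon_k\varepsilon_k'}}{\varepsilon_k+\varepsilon_k'}~,
\end{equation}
because $\chi$ is increasing and at least $1$ for $u\geq0$. Since $2\chi(1/2)<2.09<\sqrt5$, this gives Eq.~(\ref{appR}).~$\blacksquare$

\end{document}
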